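# Quantum Bandits Can Pay Their Rewards and Keep Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum bandit algorithms reach logarithmic regret by leaving their reward oracles unmeasured, so their pulls produce no rewards. We ask what regret is possible if the learner, still with one oracle call per round, must also output a reward in every round, and the whole transcript must be correctly distributed up to total variation distance $\delta$. For binary rewards, we determine the minimax regret up to absolute constants for all $n\ge2$ arms, horizons $T\ge n$ and $\delta\le1/n$. At $\delta=0$ it is the classical $\Theta(\sqrt{nT})$. At $\delta=1/\mathrm{poly}(T)$ and $T\ge n^2$ it is $\Theta(n\log T)$, as if no rewards were required. In between, it grows roughly like $\sqrt{\log(1/\delta)/\log\log(1/\delta)}$. Polylogarithmic regret also survives for linear bandits and for rewards with polylogarithmically many values. It fails for rewards with $O(\log T)$ bits of precision.

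## 1 Introduction

Bandit problems model an agent whose actions bring both income and information. In the multi-armed bandit (MAB) problem, arm $i\in[n]$ has an unknown reward distribution on $[0,1]$ with mean $\mu(i)$. The learner plays arms $i_1,\dots,i_T$ and has regret
$$R(T)=\sum_{t=1}^T\big(\max_i\mu(i)-\mu(i_t)\big).$$
The classical minimax expected regret is $\Theta(\sqrt{nT})$ [1, 2]. In the stochastic linear bandit (SLB) problem, the arms are vectors $x\in\mathbb R^d$ and $\mu(x)=x^\top\theta^*$ for an unknown $\theta^*$.

Wan, Zhang, Li, Zhang and Sun [18] replaced the sample obtained from an arm by one call to a unitary
$$\mathcal O:|0\rangle\mapsto\sum_{\omega\in\Omega}\sqrt{P(\omega)}\,|\omega\rangle|y(\omega)\rangle \tag{1}$$
or to its inverse, where $y$ is the reward. They obtained regret $O(n\log T)$ for MAB and $O(d^2\log^{5/2}T)$ for SLB. Liu, Li and Lui showed that the minimax rates are $\Theta(n\log(1+T/n))$ and $\widetilde\Theta(d^{3/2})$ [10, 11]. Hu et al. [9] also proved logarithmic lower bounds.

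These algorithms are credited with the mean reward of each pull, but the pull yields no reward. Wan et al. note that measuring after each call gives a reward and returns us to the classical model. Their algorithms therefore wait until the end of a stage, and then measure only an estimate of the mean. Is this loss necessary? *Can a learner deliver a correctly distributed reward in every round and keep the speedup?* Sampling appears to use up every available call, leaving none for quantum estimation.

We know of no earlier work on this question. The closest classical topic is sample amplification [3], which turns $t$ coin flips into $t+1$ with error $O(1/t)$. Gate superreplication [7] simulates almost quadratically more uses of a phase gate than it consumes, but releases its output only at the end. Lumbreras et al. [13] learn a pure state while disturbing its copies little. Buchholz et al. [6] show that the speedup in best-arm identification disappears for incoherent oracles. Here the oracles are fully coherent, and only the learner's output is constrained.

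**Contributions.** We call a learner *$\delta$-faithful* if its announced rewards are correctly distributed up to total variation distance $\delta$ over the whole game (Section 2). Throughout, $T\ge n\ge2$. Put
$$H=\frac Tn,\qquad h=\log(eH),\qquad L=\log\frac1\delta,$$
$$\tau=\min\Big\{H,\ h+\frac{L}{\log(e+L/h)}\Big\},\qquad \ell=\log\frac{eH}{\tau}, \tag{2}$$
with $\tau=H$ if $\delta=0$. Our main result is that, for binary rewards and $0\le\delta\le1/n$, the minimax expected regret of $\delta$-faithful learners is
$$\Theta\big(n\sqrt{\tau\ell}\big).$$
In particular, the classical rate returns only when $\log(1/\delta)$ reaches order $H\log H$. Table 1 lists special cases and extensions.

| Model | Reference | Rewards | Faithfulness | Regret |
|---|---|---|---|---|
| MAB | [10, 18] | bounded | none | $\Theta(n\log(1+T/n))$ |
| MAB, $T\ge n^2$ | Theorems 1, 3 | binary | $\delta=T^{-\Theta(1)}$ | $\Theta(n\log T)$ |
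| MAB, $n=2$ | Theorems 1, 3 | binary | $\log^2T\le L\le\sqrt T$ | $\Theta\big(\sqrt{L\log T/\log L}\big)$ |
| MAB | Theorem 2 | binary | $\delta=0$ | $\Theta(\sqrt{nT})$ |
| SLB | Corollary 1 | binary | $\delta=1/T$ | $O(d^{3/2}\log^{5/2}T)$ |
| MAB | Theorem 5 | $k$ values | $\delta=1/T$ | $n\cdot\mathrm{poly}(k,\log T)$ |
| MAB | Theorem 6 | $O(T^7)$ values | $\delta=1/10$ | $\Theta(\sqrt{nT})$ |

*Table 1: Regret bounds with quantum reward oracles.*

Technically, the algorithms rest on a synthesis lemma. Any tree of nonnegative polynomials whose degrees are bounded by depth can be sampled with one call per level. Lu, Liu and Lin [12] proved the case of a single final measurement, and our proof uses the degree-lowering step of quantum signal processing [8]. The tree version lets us release rewards on time. We apply it to amplitude estimation of a *rational* function of the mean. The denominator cancels against the probability of the announced rewards, so estimation needs no extra calls.

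The lower bound follows [9, 10] in applying the polynomial method [4] to one arm against an interval of alternatives. The new step is to divide by the classical likelihood and show that faithfulness forces the quotient to vary slowly.

## 2 Preliminaries of Quantum Computation

**Quantum reward oracle with payments.** Rewards lie in a known finite set $V\subseteq[0,1]$. In round $t$, the learner announces an arm $i_t$, makes at most one call to $\mathcal O_{i_t}$ or $\mathcal O_{i_t}^\dagger$, and announces a *payment* $Y_t\in V$. As in [18], quantum memory and instance-independent operations are free. Our algorithms use no controlled calls, while our lower bounds allow them.

A law on transcripts $(i_1,Y_1,\dots,i_T,Y_T)$ is *genuine* for an instance if, for every $t$, the conditional law of $Y_t$ given $(i_1,Y_1,\dots,i_t)$ is the reward distribution of arm $i_t$. A learner is *$\delta$-faithful* if, on every instance, its transcript law is within total variation distance $\delta$ of some genuine law.

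**Remark 1.** Faithfulness is a statistical guarantee: an auditor who knows the instance has advantage at most $\delta$ in telling the transcript from a genuine one. The definition places no restriction on how arms are chosen. Also, a controlled rotation converts any reward in $[0,1]$ into a binary reward with the same mean. Our binary algorithms therefore apply to all bounded rewards if unbiased $0/1$ payments are acceptable.

**Binary oracles.** Let $\Pi$ project onto reward $1$, and let $p=\|\Pi\mathcal O|0\rangle\|^2$. Define
$$e_0=(I-\Pi)\mathcal O|0\rangle,\quad e_1=\Pi\mathcal O|0\rangle,\quad f_0=|0\rangle,\quad f_1=\mathcal O^\dagger e_1-pf_0.$$
Then $e_0\perp e_1$ and $f_0\perp f_1$. The four squared norms are $1-p$, $p$, $1$ and $p(1-p)$.

Let $A(p),B(p)$ be polynomials with coefficients in an ancilla space. We define vectors of each *level* as follows.

- Level $2j+1$: $e_0\otimes A+e_1\otimes B$ with $\deg A,\deg B\le j$. The squared norm is $(1-p)\|A\|^2+p\|B\|^2$.
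- Level $2j$: $f_0\otimes A+f_1\otimes B$ with $\deg A\le j$ and $\deg B\le j-1$. The squared norm is $\|A\|^2+p(1-p)\|B\|^2$.

By the Markov–Lukács theorem [17, §1.21], the squared norms of level-$s$ vectors are exactly the polynomials of degree at most $s$ that are nonnegative on $[0,1]$. Direct calculation gives
$$\begin{aligned}
\mathcal O^\dagger(e_0\otimes A+e_1\otimes B)&=f_0\otimes(A+p(B-A))+f_1\otimes(B-A),\\
\mathcal O(f_0\otimes A+f_1\otimes B)&=e_0\otimes(A-pB)+e_1\otimes(A+(1-p)B).
\end{aligned}\tag{3}$$
For $y\in\{0,1\}^t$ with $|y|$ ones, write $b_y(p)=p^{|y|}(1-p)^{t-|y|}$.

**Amplitude estimation.** We use the following standard consequence of [5].

**Lemma 1.** *There is a constant $C_0\ge4$ with the following property. For all integers $m,u\ge1$, some algorithm makes at most $m$ calls to a binary oracle of mean $a$ and outputs $z$ in a fixed set $Z\subseteq[0,1]$, with $|Z|\le m$, such that*
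$$\Pr\big[|\sqrt z-\sqrt a|>x\big]\le\Big(\frac{C_0u}{mx}\Big)^u\qquad(x>0).$$
*The probability $g_z(a)$ of each output is a polynomial of degree at most $m$.*

*Proof.* If $m<4u$, output $0$. Otherwise put $M=\lfloor m/(4u)\rfloor$. By [5, Theorem 12], $2M$ calls give an estimate with at most $M$ possible values. For each integer $j\ge2$, its error exceeds $2\pi j\sqrt a/M+(\pi j/M)^2$ with probability at most $1/(2j-2)$. So the error in its square root exceeds $x$ with probability $O(1/(Mx))$. Take the median of $2u-1$ runs.

Each run alternates $\mathcal O$ and $\mathcal O^\dagger$ with ancilla operations controlled by $\Pi$ or $|0\rangle\langle0|$. By (3), its state after $s$ calls has level $s$, which gives the degree bound. ∎

**Rotation instances.** For lower bounds, let $\mathcal O_i$ rotate a fixed plane by an angle $\theta_i\in[0,\pi/2]$, so that $\mu(i)=\sin^2\theta_i$. A learner can also be run at any $\theta\in\mathbb R^n$. The probability of a partial transcript with $s$ completed rounds on arm $i$ is then a nonnegative trigonometric polynomial of degree at most $2s$ in $\theta_i$. Indeed, each call to that arm raises the degree of the unnormalized density matrix by at most two [4].

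## 3 Faithful Quantum Multi-Armed Bandits

In this section rewards are binary. We first build an estimator that pays in every round, then use it in a staged UCB algorithm, and finally prove the matching lower bound.

**Lemma 2.** *Consider a finite rooted tree whose leaves all have the same depth. Suppose each node $v$ carries a polynomial $P_v$ that is nonnegative on $[0,1]$ and has degree at most the depth of $v$. Suppose the root carries $1$, and each internal node carries the sum of its children's polynomials. Then an algorithm with a binary oracle of unknown mean $p$ can walk down the tree, learning the next node after each call, and visit each $v$ with probability $P_v(p)$.*

*Proof.* Working upward, we give each node $v$ of depth $s$ a level-$s$ vector $\psi_v$ with squared norm $P_v$. At the leaves, use the Markov–Lukács theorem.

Let $v$ have depth $s-1$. The direct sum $\Psi=\bigoplus_c\psi_c$ over its children has level $s$ and squared norm $P_v$. Let $A,B$ be its two polynomials, and let $A_*,B_*$ be their coefficients in the highest permitted degrees. The coefficient of $p^s$ in $\|\Psi\|^2$ is $\pm(\|A_*\|^2-\|B_*\|^2)$. It vanishes because $\deg P_v\le s-1$.

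Hence some ancilla unitary, independent of $p$, maps $B_*$ to $A_*$. Let $U_v$ apply it controlled on $\Pi$ if $s$ is odd, and on $I-|0\rangle\langle0|$ if $s$ is even. Set $\psi_v=\mathcal O^\dagger U_v\Psi$ for odd $s$ and $\psi_v=\mathcal OU_v\Psi$ for even $s$. The leading terms in (3) cancel, so $\psi_v$ has level $s-1$.

The root vector is $|0\rangle$ tensored with a fixed unit vector, and the algorithm starts there. At node $v$, one call followed by $U_v^\dagger$ turns $\psi_v$ into $\bigoplus_c\psi_c$. Measuring the summand leaves the unnormalized state $\psi_c$. ∎

**Lemma 3.** *Let $t\ge2$ and $u\ge1$ be integers, and let $0<\kappa\le1/64$. There is a $t$-round procedure that pays in every round and ends with an estimate $\hat p\in[0,1]$. Its payments are within total variation distance $\kappa^{t/3}$ of $t$ independent rewards, and*
$$\Pr\big[|\hat p-p|>x\big]\le\Big(\frac{3C_0u}{\kappa tx}\Big)^u+2\kappa^{t/3}.$$

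*Proof.* Use Lemma 1 with $m=\lfloor t/2\rfloor\ge t/3$. For $y\in\{0,1\}^t$ and $z\in Z$, put
$$a_y(p)=\begin{cases}\kappa^2p/(1-p),&|y|\le t/2,\\ \kappa^2(1-p)/p,&|y|>t/2,\end{cases}\qquad G_{y,z}(p)=b_y(p)\,g_z(a_y(p)).$$
The $m$-th power of the denominator of $a_y$ divides $b_y$. Thus $G_{y,z}$ is a polynomial of degree at most $t$. Also $\sum_zG_{y,z}=b_y$.

If $a_y(p)\le1$, then $G_{y,z}(p)\ge0$. For $a>1$, the extremal property of Chebyshev polynomials gives $|g_z(a)|\le(4a)^m$. Consequently,
$$|G_{y,z}(p)|\le\eta:=(4\kappa^2)^m\qquad\text{whenever }a_y(p)>1, \tag{4}$$
including $a_y(p)=\infty$ by continuity. Put $\varepsilon=2^t|Z|\eta$, so that $\varepsilon\le(64\kappa^2)^m\le\kappa^{t/3}$.

Form a tree whose nodes at depth $s<t$ are the strings $y'\in\{0,1\}^s$, and whose leaves at depth $t$ are the pairs $(y,z)$. Give each leaf the nonnegative polynomial
$$P_{y,z}=\frac{G_{y,z}+\eta}{1+\varepsilon}.$$
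The leaves below $y'\in\{0,1\}^s$ sum to $(b_{y'}+2^{-s}\varepsilon)/(1+\varepsilon)$, which has degree at most $s$. So Lemma 2 applies, and we pay $y_s$ in round $s$. The payment law is $(b_y+2^{-t}\varepsilon)/(1+\varepsilon)$, which is within $\varepsilon$ of $b_y$.

Let $\hat p$ solve $a_y(\hat p)=z$. Since $w\mapsto w^2/(1+w^2)$ is $1$-Lipschitz,
$$|\hat p-p|\le\big|\sqrt z-\sqrt{a_y(p)}\big|/\kappa.$$
By Lemma 1, the terms $G_{y,z}$ with $a_y(p)\le1$ contribute at most $(C_0u/(m\kappa x))^u$ to the error probability. By (4), the other terms $G_{y,z}$ contribute at most $\varepsilon$. The added constants contribute at most $\varepsilon$ more. ∎

This procedure has the accuracy of about $\kappa t$ quantum calls. Decreasing $\kappa$ trades accuracy for faithfulness, and this trade produces the $\log\log(1/\delta)$ factor.

We record three facts about (2):
$$1\le\ell\le h\le\tau\le H,\qquad \tau\log\frac{e\tau}h\le h+3L,\qquad \tau\log\frac{e\tau}h\ge\frac L2\ \text{ if }\tau<H. \tag{5}$$
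For the last two, put $x=L/h$ and $w=1+x/\log(e+x)$. Then $\sqrt{1+x}\le w\le1+x$, which gives $x/2\le w\log(ew)\le1+3x$.

The algorithm uses the doubling schedule of QUCB [18]. Its analysis through tail bounds follows [1, 10].

> **Algorithm 1: Faithful QUCB.**
>
> If $\tau=H$, measure and pay a reward in every round, and run the classical algorithm MOSS [1].
>
> Otherwise set $\kappa=\sqrt{\ell/\tau}/64$, $u=\lceil4\ell\rceil$ and $r_t=960eC_0\sqrt{\tau\ell}/t$. A stage of length $t$ plays one arm $t$ times. If $t\le36\tau$, it measures and pays $t$ rewards and returns their average. If $t>36\tau$, it runs Lemma 3.
>
> 1. Run a stage of length $1$ on each arm.
> 2. Let $t_i$ and $\hat p_i$ be the length and estimate of the latest stage of arm $i$. Choose $i$ maximizing $\hat p_i+r_{t_i}$, and run a stage of length $2t_i$ on it.
> 3. Repeat step 2 until round $T$.

**Theorem 1.** *For $0\le\delta\le1/n$, Algorithm 1 is $\delta$-faithful and satisfies $\mathbb E[R(T)]=O(n\sqrt{\tau\ell})$.*

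*Proof.* If $\tau=H$, the algorithm is $0$-faithful and has regret $O(\sqrt{nT})=O(n\sqrt{\tau\ell})$. Assume $\tau<H$. Sums over $t$ below run over powers of two. Each arm has at most one stage of each length, so we may draw the outputs of all possible stages independently in advance.

*Faithfulness.* In each stage, replace the payment law by that of independent rewards, keeping the conditional law of the estimate given the payments. The resulting transcript is genuine. By Lemma 3 and (5), the change in total variation is at most
$$n\sum_{t>36\tau}\kappa^{t/3}\le2n\kappa^{12\tau}\le2n\,e^{-6\tau\log(e\tau/h)}\le2n\delta^3\le\delta.$$

*Accuracy.* We claim that every stage of length $t$ satisfies
$$\mathbb E\big[(|\hat p-p|-r_t)_+^2\big]\le r_t^2\min\{1,(t/H)^4\}. \tag{6}$$
For $t\le36\tau$, Hoeffding's inequality bounds the left side by $e^{-2tr_t^2}/t$. This suffices because $tr_t^2\ge1$ and
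$$\log(H/t)\le\ell+\tau/t\le37\tau\ell/t\le tr_t^2/2.$$
For $t>36\tau$, we have $3C_0u/(\kappa t)\le r_t/e$. Integrating the tail in Lemma 3 bounds the left side by $r_t^2e^{-4\ell}+2e^{-t}$. Here $e^{-4\ell}=e^{-4}(\tau/H)^4$ and $\tau\le\min\{t,H\}$. Also $2e^{-t}\le t^{-2}H^{-4}/2$ because $t>36h$. This proves (6).

*Regret.* Let $\hat p_{i,t}$ be the estimate from the stage of length $t$ on arm $i$. Let $i^*$ be an optimal arm, and put
$$\Delta_i=\mu(i^*)-\mu(i),\qquad \xi=\max_t\big(\mu(i^*)-\hat p_{i^*,t}-r_t\big)_+.$$
By (6),
$$\mathbb E\xi\le\sum_tr_t\min\{1,(t/H)^2\}=O(\sqrt{\tau\ell}/H).$$
So arms with $\Delta_i\le2\xi$ contribute at most $2T\,\mathbb E\xi=O(n\sqrt{\tau\ell})$.

Any other arm starts a stage of length $2t$ only if $|\hat p_{i,t}-\mu(i)|+r_t>\Delta_i/2$. By (6), the left side has second moment at most $9r_t^2$. The expected contribution of such an arm is therefore at most
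$$\Delta_i\Big(1+\sum_t2t\min\{1,36r_t^2/\Delta_i^2\}\Big)=O(\sqrt{\tau\ell}).\qquad∎$$

We now turn to lower bounds. The small error in Lemma 3 cannot be removed.

**Theorem 2.** *For every $0$-faithful learner, there is a classical bandit policy with the same transcript law on all rotation instances. Hence its worst-case expected regret is $\Omega(\sqrt{nT})$.*

*Proof.* For a history $g=(i_1,Y_1,\dots,i_s,Y_s)$, put $b_g(\theta)=\prod_{j\le s}b_{Y_j}(\sin^2\theta_{i_j})$. We show by induction that $\Pr_\theta[g]=\pi(g)b_g(\theta)$ on $\mathbb R^n$, where $\pi(g)$ does not depend on $\theta$.

Let $f(\theta)=\Pr_\theta[g,\ i_{s+1}=i]$. Then $0\le f\le\pi(g)b_g$. Suppose arm $j$ occurs $N$ times in $g$. As a function of $\theta_j$, the polynomial $b_g$ has $4N$ zeros per period, counted with multiplicity, and $f$ inherits them. Since $f$ has degree at most $2N$, the quotient $f/b_g$ is constant in $\theta_j$. This holds for every $j$, so the law of the next arm given $g$ does not depend on the instance.

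Faithfulness supplies the factor for $Y_{s+1}$ on $[0,\pi/2]^n$, and analyticity extends it to $\mathbb R^n$. This completes the induction. The regret bound is then the classical one [2]. ∎

The next lemma is a stable version of this argument.

**Lemma 4.** *Fix a $\delta$-faithful learner with $\delta>0$, an integer $t\ge1$, and all angles except the angle $\theta$ of arm $i$. Let $F(\theta)$ be the probability that arm $i$ is played at most $t$ times. Suppose that $0<\Delta\le1/100$, that $F(\pi/4)\ge1/2$, and that $F\le e^{-\lambda}$ on $J=[\pi/4+2\Delta,\pi/4+3\Delta]$. Then*
$$\lambda\le C_1\big(1+t\Delta^2+t\Delta\,\delta^{1/(2t)}\big)$$
*for an absolute constant $C_1$.*

*Proof.* Let $\mathbb D$ be the complex disc $|\theta-\pi/4|\le4\Delta$. The two-constants theorem [16], applied to $\mathbb D\setminus J$, gives $\omega\in(0,1)$ such that every $G$ analytic on $\mathbb D$ satisfies
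$$|G(\pi/4)|\le\big(\max_J|G|\big)^{\omega}\big(\max_{\mathbb D}|G|\big)^{1-\omega}. \tag{7}$$
By scale invariance, $\omega$ is an absolute constant.

Take the first $t$ payments on arm $i$. If there are fewer, complete them with independent bits of mean $\sin^2\theta$. Let $Q_y(\theta)$ be the probability that the result is $y$. Let $P_y(\theta)$ be the probability that, in addition, arm $i$ is played at most $t$ times. These are trigonometric polynomials of degree at most $2t$. They satisfy $0\le P_y\le Q_y$ on $\mathbb R$ and $\sum_yP_y=F$.

Write $b_y$ for $b_y(\sin^2\theta)$. Under a genuine law the completed string has independent bits, so $|Q_y-b_y|\le\delta$ on $[0,\pi/2]$. By the Bernstein–Walsh inequality [16], a trigonometric polynomial of degree $2t$ bounded by $\delta$ on this interval is bounded by $C^t\delta$ on $\mathbb R$, with $C$ absolute. Putting $\rho=C\delta^{1/t}$, we obtain
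$$0\le P_y\le b_y+\rho^t\quad\text{on }\mathbb R. \tag{8}$$

If $\rho>1/4$, apply (7) to $F$. Since $0\le F\le1$ on $\mathbb R$, we have $|F(\theta)|\le e^{2t|\operatorname{Im}\theta|}$. Hence $\lambda=O(1+t\Delta)$, which proves the lemma in this case.

Now assume $\rho\le1/4$, and define
$$G=2^{-t}\sum_y\frac{P_y}{b_y},\qquad E=\{\theta\in\mathbb R:\rho\le\sin^2\theta\le1-\rho\}.$$
Then $G(\pi/4)=F(\pi/4)\ge1/2$. On $E$ we have $b_y\ge\rho^t$, so (8) gives $0\le P_y/b_y\le2$ and $0\le G\le2$. On $J\subseteq E$, the Cauchy–Schwarz inequality gives
$$G^2\le\Big(\sum_y\frac{P_y^2}{b_y}\Big)\Big(\sum_y\frac{4^{-t}}{b_y}\Big)\le\frac{2F}{(\sin2\theta)^{2t}}\le2e^{-\lambda+O(t\Delta^2)}. \tag{9}$$

It remains to bound $G$ on $\mathbb D$. For complex $\theta\notin E$, define $w$ with $|w|<1$, the number $\alpha\in(0,1)$, and $\beta$ by
$$w+\frac1w=\frac{2\cos2\theta}{1-2\rho},\qquad\alpha+\frac1\alpha=\frac2{1-2\rho},\qquad\beta=\frac{w^2-\alpha^2}{1-\alpha^2w^2}.$$
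The function $\beta$ is analytic off $E$, satisfies $|\beta|<1$, and vanishes to second order at the multiples of $\pi/2$. These points are the only possible poles of $G$, and each has order at most $2t$. Also, $G$ is bounded as $|\operatorname{Im}\theta|\to\infty$, because $b_y$ has degree exactly $2t$. The maximum principle in the variable $e^{i\theta}$ therefore gives $|G\beta^t|\le2$.

On $\mathbb D\setminus E$ we have $|w^2+1|\le4|\cos2\theta|\le33\Delta$. Thus $|w^2-\alpha^2|\ge1/2$ and $1-|w|^4\le66\Delta$. Moreover $(1-\alpha)^2\le8\rho$. Hence
$$|\beta|^{-2}=1+\frac{(1-\alpha^4)(1-|w|^4)}{|w^2-\alpha^2|^2}=1+O(\Delta\sqrt\rho),$$
and $|G|\le2e^{O(t\Delta\sqrt\rho)}$ on $\mathbb D$. Substituting this and (9) into (7) proves the lemma. ∎

**Theorem 3.** *For every $\delta\in[0,1]$, every $\delta$-faithful learner has $\mathbb E[R(T)]=\Omega(n\sqrt{\tau\ell})$ on some rotation instance.*

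*Proof.* Theorem 2 covers $\delta=0$. Let $\delta>0$, and let $c\le1/12$ be a small absolute constant.

If $c\tau<1$, a bound of $\Omega(n)$ suffices. Give one uniformly random arm mean $1$ and all others mean $0$. The learner needs at least $(n-1)/2$ rounds on average before it first plays the good arm.

Otherwise put $t=\lceil c\tau\rceil\le2c\tau\le T/2$ and $\Delta=\sqrt{\ell/\tau}/100$. Suppose the expected regret is at most $(n-1)t\Delta/4$ on every rotation instance. It suffices to derive a contradiction.

Give arm $1$ angle $\pi/4+\Delta$ and all others angle $\pi/4$. The gaps are at least $\Delta/2$, so some arm $i\ne1$ is played at most $t/2$ times in expectation. For this arm, $F(\pi/4)\ge1/2$.

If its angle is moved into $J$, playing it at most $t$ times incurs regret at least $T\Delta/4$. Thus $F\le t/H$ on $J$, and Lemma 4 applies with
$$\lambda=\log(H/t)\ge\ell-1+\log\frac1{2c}.$$

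We have $t\Delta^2\le c\ell$. Also $h=\ell+\log\tau\le2\sqrt{\tau\ell}$, so (5) gives $\sqrt{\tau/\ell}\le2\tau/h\le2e^{3L/\tau}$. Therefore
$$t\Delta\,\delta^{1/(2t)}\le c\ell\sqrt{\tau/\ell}\;e^{-L/(4c\tau)}\le2c\ell.$$
Lemma 4 now gives $\ell-1+\log\frac1{2c}\le C_1(1+3c\ell)$. This is false for sufficiently small $c$. ∎

## 4 Faithful Quantum Stochastic Linear Bandits

For SLB we give a general conversion, which applies to any learner that uses few distinct actions. It keeps a stock of rewards for each action and pays from the stock while the original learner makes its calls.

The stock comes from the next lemma. Its quadratic gain is the one known from superreplication [7], and the truncation is that of Newman and Rivlin [14]. The additional property is that the first samples arrive on time.

**Lemma 5.** *For $1\le m\le M$, one can use $m$ calls to a binary oracle to produce $M$ bits within total variation distance $2Me^{-m^2/(2M)}$ of independent rewards. For each $s\le m$, the $s$-th bit is available after the $s$-th call.*

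*Proof.* For $y\in\{0,1\}^M$, expand $b_y(\sin^2\theta)=\sum_{|j|\le M}c_{y,j}e^{2ij\theta}$. For real $\theta$ and $\sigma$,
$$\sum_y\big|b_y(\sin^2(\theta+i\sigma))\big|=(\cosh2\sigma)^M\le e^{2M\sigma^2}.$$
Shifting the Fourier integral by $|\sigma|=|j|/(2M)$ gives $\sum_y|c_{y,j}|\le e^{-j^2/(2M)}$.

Let $S_m$ delete the terms with $|j|>m$. It is a linear projection onto the polynomials in $p=\sin^2\theta$ of degree at most $m$. Put
$$\eta_y=\sum_{|j|>m}|c_{y,j}|,\qquad\eta=\sum_y\eta_y\le2Me^{-m^2/(2M)},\qquad P_y=\frac{S_mb_y+\eta_y}{1+\eta}.$$
The $P_y$ sum to $1$ and satisfy $P_y\ge b_y/(1+\eta)$. Their law is therefore within $\eta$ of independent rewards.

For a prefix $y'$ of length $s<m$, we have $S_mb_{y'}=b_{y'}$. So the sum of $P_y$ over the extensions of $y'$ has degree at most $s$. Apply Lemma 2, with these prefixes as internal nodes and the full strings at depth $m$. ∎

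**Theorem 4.** *Suppose rewards are binary, and a learner with regret $R(T)$ always plays at most $D$ distinct actions. For every $\delta\in(0,1)$, there is a $\delta$-faithful learner whose expected regret on each instance is at most*
$$2\,\mathbb E[R(T)]+O\big(D\log(T/\delta)\big).$$

*Proof.* Choose $m=O(\log(T/\delta))$ so that Lemma 5 with $M=2m$ has error at most $\delta/T$. It gives two subroutines for any action.

- A *warm-up* lasts $W=m$ rounds, pays in each of them, and leaves a stock of $m$ further rewards.
- A *refill* lasts $m$ rounds. It pays out a stock of $m$ rewards and uses its calls to produce $2m$ new ones.

Simulate the given learner. When it selects $x$, first run a warm-up if $x$ is new. Next, run a refill if the stock of $x$ has size $m$. Then play $x$ once, make the simulated learner's call, and pay from the stock. Stop at round $T$.

An action selected $N_x\ge1$ times is played at most $W+N_x+m\lceil N_x/m\rceil\le2N_x+W+m$ times. This gives the regret bound.

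At most $T$ subroutines are started. Replacing their outputs by independent rewards changes the transcript law by at most $\delta$. The actions are independent of these outputs, so the resulting law is genuine. ∎

**Corollary 1.** *For SLB with binary rewards and fixed norm bounds, there is a $(1/T)$-faithful learner with expected regret $O(d^{3/2}\log^{5/2}T)$.*

*Proof.* QLinUCB plays $O(d\log T)$ distinct actions [18, Lemma 2]. The matrix whose norm is bounded by $d$ in the proof of [18, Lemma 3] has norm at most $1$. So the term $\sqrt{ds}$ in its confidence radius can be replaced by $\sqrt s$, and the proof of [18, Theorem 3] gives regret $O(d^{3/2}\log^{5/2}T)$. (This dependence on $d$ is known; see [10], which derives it from work of Hikima et al.) Apply Theorem 4. ∎

Rewards with more values need a different warm-up, because Lemma 2 concerns only one unknown probability. The following two theorems are proved in Appendices A and B.

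**Theorem 5.** *If $|V|=k$, Theorem 4 holds with additive term $O\big(Dk^6\log^8(kT/\delta)\big)$.*

**Theorem 6.** *Let $V=\{1/k,2/k,\dots,1\}$, where $k$ is even and $k\ge CT^7$ for a large absolute constant $C$. Every $(1/10)$-faithful MAB learner has worst-case expected regret $\Omega(\sqrt{nT})$.*

Theorem 6 also applies to any initial segment of the game. Hence, for two arms with rewards on this grid and $\delta=1/T$, polylogarithmic regret is possible if and only if $k$ is at most polylogarithmic in $T$.

## 5 Conclusion

A quantum learner can produce a binary reward in every round and keep the optimal order of regret, with an error that is polynomially small in the horizon. Exact rewards remove the speedup entirely. Theorems 1 and 3 give the tradeoff between these two cases.

Three questions remain open. First, Theorems 5 and 6 leave a large gap in the exponent of $k$. Second, we have counted only oracle calls, and we have not bounded the gate complexity of the circuits from Lemma 2. Third, we do not know the exact tradeoff between $\delta$ and regret for SLB.

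## A Rewards with $k$ values

Let $p=(p_a)_{a\in V}$ be the reward law of an action. Choose a large integer $C$, and then an integer $C'$ that is large in terms of $C$. Set
$$\Lambda=\lceil C\log(kT/\delta)\rceil,\qquad m=C'k^4\Lambda^5,\qquad N=Ck^2\Lambda^3m,\qquad M=\Lambda N+m.$$

Let $X$ and $X'$ be independent samples of size $N$ from $p$, with empirical laws $\hat p$ and $p'$. Put
$$S=\{a:\hat p_a\ge1/(100km)\},\qquad q=\hat p(\cdot\mid S),\qquad Q=q^{\otimes m}.$$
Let $P'$ be the law of $m$ draws without replacement from $X'$, so that $\mathbb EP'=p^{\otimes m}$.

**Lemma 6.** $\mathbb E\sum_y\big(Q(y)-2P'(y)\big)_+=O(ke^{-\Lambda})$.

*Proof.* Draw $y\sim Q$. It suffices to show that $P'(y)\ge Q(y)/2$ outside events of total probability $O(ke^{-\Lambda})$, which we discard as we go. Here $o(\cdot)$ refers to $C\to\infty$, uniformly in the other parameters.

By Bernstein's inequality, $|\sqrt{p'_a}-\sqrt{\hat p_a}|\le\zeta=O(\sqrt{\Lambda/N})$ for all $a$. Since $\hat p(S^c)\le0.01/m$, we get $p'(S^c)\le(0.02+o(1))/m$.

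For $a\in S$, put $\xi_a=\log(p'_a/\hat p_a)$. Then
$$|\xi_a|=O(\zeta/\sqrt{\hat p_a})=o(1/\Lambda),\qquad\sum_{a\in S}\hat p_a\xi_a^2=O(k\zeta^2)=o\big(1/(m\Lambda)\big).$$
The inequality $\xi_a\ge e^{\xi_a}-1-\xi_a^2$ gives $\sum_{a\in S}\hat p_a\xi_a\ge-p'(S^c)-o(1/m)$. A second use of Bernstein's inequality yields
$$\log\frac{(p')^{\otimes m}(y)}{Q(y)}=\sum_{j=1}^m\xi_{y_j}+m\log\hat p(S)\ge-0.1. \tag{10}$$

Let $m_a$ count the occurrences of $a$ in $y$, and put $N_a=Np'_a$. For $a\in S$, Bernstein's inequality gives $|\sqrt{m_a/m}-\sqrt{p'_a}|=O(\sqrt{\Lambda/m})$. Hence $(m_a-mp'_a)^2=O(m\Lambda p'_a+\Lambda^2)$. Also $p'_a\ge1/(200km)$ on $S$, and $m_a=0$ off $S$. It follows that $m_a\le N_a/2$ for all $a$, and
$$\chi:=\sum_{a:N_a>0}\frac{(m_a-mp'_a)^2}{N_a}=O\Big(\frac{k^2m\Lambda^2}N\Big)=o(1).$$

Let $\varphi(x)=\int_0^x\log(1-s)\,ds$, so that $\varphi''\ge-2$ on $[0,1/2]$. Comparing sums with integrals, and then expanding $\varphi$ at $m/N$, gives
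$$\begin{aligned}
\log\frac{P'(y)}{(p')^{\otimes m}(y)}&=\sum_a\sum_{j<m_a}\log\Big(1-\frac j{N_a}\Big)-\sum_{j<m}\log\Big(1-\frac jN\Big)\\
&\ge\sum_{a:N_a>0}N_a\varphi\Big(\frac{m_a}{N_a}\Big)-N\varphi\Big(\frac mN\Big)+\log\Big(1-\frac mN\Big)\\
&\ge-\chi-2m/N=-o(1).
\end{aligned}$$
Together with (10), this proves the lemma. ∎

*Proof of Theorem 5.* We construct a refill of length $m$ and a warm-up of fixed length $W=N+\Lambda m=O(k^6\Lambda^8)$, each with error at most $\delta/T$. The proof of Theorem 4 then applies unchanged.

*Refill.* For each $a\in V$, apply Lemma 5 to the projector onto reward $a$, using $\lfloor m/k\rfloor$ calls to produce $4M$ bits. By the choice of $C'$, the error is at most $e^{-\Lambda}$.

Draw independent variables $K_a\sim\mathrm{Poisson}(2M)$, and count the ones among the first $K_a$ bits for $a$. For ideal bits, these counts are independent $\mathrm{Poisson}(2Mp_a)$ variables. List each $a$ that many times, shuffle, and keep the first $M$ entries. The probability that some $K_a$ exceeds $4M$, or that the list is too short, is $ke^{-\Omega(M)}$. Thus $m$ calls produce $M\ge2m$ independent rewards with error $O(ke^{-\Lambda})$.

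*Warm-up.* We use a splitting argument in the manner of [15]. Measure and pay $N$ rewards $X$, and compute $Q$. Toss $\Lambda$ fair coins, and let $j_*$ be the position of the last head. If there is no head, act arbitrarily. Otherwise run $\Lambda$ blocks of $m$ rounds.

- Before block $j_*$, measure and pay ordinary rewards.
- In block $j_*$, pay a string drawn from $Q$. Use the $m$ calls to produce $M$ rewards as above.
- In each later block, take $N$ unused rewards as $X'$. Pay a string drawn from the normalized positive part of $2P'-Q$.

Keep $m$ unused rewards as the stock.

At a cost of $O(ke^{-\Lambda})$, assume that the $M$ rewards are ideal. The stock is then independent of all payments. Condition on $X$, and let $Q^*$ be the law of a later block, averaged over $X'$. Put $\gamma=\mathbb E_{X'}\sum_y(Q(y)-2P'(y))_+$.

The signed measure $2P'-Q$ has total mass $1$. Taking its normalized positive part changes it in $\ell_1$ norm by twice its negative mass. Therefore $(Q+Q^*)/2$ is within total variation distance $\gamma$ of $p^{\otimes m}$.

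Replace each block before $j_*$ by a draw from $(Q+Q^*)/2$, and use $Q^*$ in all blocks if there is no head. This changes the law by at most $\Lambda\gamma+2^{-\Lambda}$. The new process has the law obtained by tossing one fair coin per block and drawing from $Q$ on heads and from $Q^*$ on tails. Its blocks are therefore independent with law $(Q+Q^*)/2$.

By Lemma 6, the total error is $O(k\Lambda e^{-\Lambda})+2^{-\Lambda}\le\delta/T$. ∎

## B Rewards with many values

*Proof of Theorem 6.* We hide a tag that is hard to guess in the low-order bits of each reward. A learner that outputs $T$ valid tags must then use all $T$ calls to prepare states. We show this with Zhandry's recording method [19].

*Instances.* Put $U=k/2$ and $K=C_2T^3$, where $C_2$ is a large integer. By the hypothesis on $k$, we may assume $U\ge C_2K^2T$. Draw a table $v\in[U]^K$ uniformly, shared by all arms.

Arm $i$ draws a bit $b$ of mean $p_i$ and a uniform $a\in[K]$. Its reward is $(b+v_a/U)/2$, whose *tag* is $v_a$. After relabeling, the state in (1) is
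$$\psi_i=\chi_i\otimes K^{-1/2}\sum_a|a,v_a\rangle,\qquad\chi_i=\sqrt{1-p_i}\,|b{=}0\rangle+\sqrt{p_i}\,|b{=}1\rangle.$$
It is orthogonal to the initial state $|0\rangle$. Let $\mathcal O_i$ exchange $|0\rangle$ and $\psi_i$ and fix their orthogonal complement.

Let $\Delta=c\sqrt{n/T}$ for a small constant $c$. Suppose the expected regret is always at most $T\Delta/100$. In the base instance, $p_1=1/2+\Delta$ and all other $p_j$ equal $1/2$. The gaps are $\Delta/2$. So some arm $i\ne1$ is played more than $t=\lfloor T/(2(n-1))\rfloor$ times with probability at most $1/25$, averaged over $v$. In the alternative instance, change $p_i$ to $1/2+2\Delta$.

Let $\mathcal E$ be the event that arm $i$ is played at most $t$ times and the $T$ paid tags are distinct entries of $v$. Under a genuine law, the condition on the tags fails with probability at most $T^2(1/K+1/U)$. Faithfulness and the regret bound therefore give
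$$\Pr_{\rm base}[\mathcal E]\ge0.8,\qquad\Pr_{\rm alt}[\mathcal E]\le0.04. \tag{11}$$

*Recording the calls.* Purify the learner, and record its transcript in a register. Hold the table in the state $|u\rangle^{\otimes K}$, where $|u\rangle$ is uniform on $[U]$. Let $\pi_a$ project entry $a$ onto $|u\rangle$, and call the observable $\sum_a(I-\pi_a)$ the *weight*. Let $\mathsf C_a$ be the isometry that copies entry $a$ into the tag register. Define
$$\Phi_i=\chi_i\otimes K^{-1/2}\sum_a|a\rangle\otimes\mathsf C_a,\qquad \Phi_i^+=\chi_i\otimes K^{-1/2}\sum_a|a\rangle\otimes(I-\pi_a)\mathsf C_a\pi_a.$$
Then
$$\mathcal O_i=\mathcal O_i^\dagger=I-|0\rangle\langle0|-\Phi_i\Phi_i^\dagger+|0\rangle\Phi_i^\dagger+\Phi_i\langle0|. \tag{12}$$

The operator $\Phi_i$ changes the weight by at most one, and the contraction $\Phi_i^+$ raises it by exactly one. We have
$$\mathsf C_a-(I-\pi_a)\mathsf C_a\pi_a=\mathsf C_a(I-\pi_a)+\pi_a\mathsf C_a\pi_a,\qquad\|\pi_a\mathsf C_a\pi_a\|=U^{-1/2}.$$
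So on vectors of weight at most $T+1$, the difference $\Phi_i-\Phi_i^+$ has norm at most
$$\varepsilon=\sqrt{(T+1)/K}+U^{-1/2}.$$
Its adjoint obeys the same bound on vectors of weight at most $T$.

Let $\Psi$ be the final state, and let $\Psi^+$ be the vector obtained by replacing every $\Phi_j$ by $\Phi_j^+$. A hybrid argument gives
$$\|\Psi-\Psi^+\|\le(1+4\varepsilon)^T-1=O(C_2^{-1/2}).$$

After this replacement, only the last term of (12) raises the weight. The weight-$T$ part of $\Psi^+$ therefore uses that term in every round. This part is within $T\varepsilon$ of the vector $\Psi^{\rm prep}$ obtained from the original process by keeping, in each round, only the term $\Phi_j\langle0|$ of an actual call.

*Lower weights are negligible on $\mathcal E$.* Fix a transcript with a set $X$ of $T$ distinct tags. On $\mathcal E$, at least $T$ table entries lie in $X$. Rotate $|u\rangle$ to the uniform state on $[U]\setminus X$ in every entry. This operation is within $K\sqrt{2T/U}=O(C_2^{-1/2})$ of the identity. It maps vectors of weight less than $T$ to vectors supported on tables with fewer than $T$ entries in $X$. Combining these estimates, with $\Pi_{\mathcal E}$ the projector onto $\mathcal E$, gives
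$$\big\|\Pi_{\mathcal E}(\Psi-\Psi^{\rm prep})\big\|=O(C_2^{-1/2}).$$

*Comparing the instances.* The number $\|\Pi_{\mathcal E}\Psi^{\rm prep}\|^2$ is the acceptance probability of the following experiment. Draw $v$ and run the learner. In each round, measure whether it is making a call on $|0\rangle$. Reject if it is not, and otherwise supply the state $\psi_j$ of the announced arm. Accept on $\mathcal E$.

This experiment depends on $p_i$ only through at most $t\le T/n$ copies of $\chi_i$. The two versions of $\chi_i^{\otimes t}$ have trace distance $O(\Delta\sqrt t)=O(c)$. Hence the two probabilities in (11) differ by $O(c+C_2^{-1/2})$. For small $c$ and large $C_2$, this is a contradiction. Some instance therefore has expected regret greater than $T\Delta/100=\Omega(\sqrt{nT})$. ∎
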